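# When do the fictitious fermions freeze? A logarithmic threshold for partial sums of proper time delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choose $p=\lfloor\kappa N\rfloor$ of the $N$ proper time delays of a chaotic cavity at random, and condition their sum to equal $s$. Grabsch, Majumdar and Texier described the chosen delays as fictitious fermions, frozen on the $p$ shortest delays when $s$ is below a value $s_0(\kappa)$. We ask how many chosen delays are *not* among the $p$ shortest. We fix $0<\kappa<1$ and a Dyson index $\beta\ge1/2$, and assume that $s$ stays away from zero and that $\delta=s_0-s\ge N^{-1/3}$. We prove that the answer is governed by $\Lambda=\gamma_\kappa/\delta-\ln(N\delta)$, with $\gamma_\kappa$ explicit. The number is asymptotic to $\Lambda\ln2/(\beta\pi^2)$ if $\Lambda\to+\infty$, is tight and non-degenerate if $\Lambda$ is bounded, and vanishes with high probability if $\Lambda\to-\infty$. Freezing therefore occurs at $\delta=\gamma_\kappa/(\ln N-\ln\ln N+O(1))$, far outside the window of width $N^{-2/3}$ predicted for the distribution of the sum. The proof follows a logarithmic depletion of the density at the Fermi level down to the thermal scale.

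## 1 Introduction

Sums over the eigenvalues of a random matrix describe many observables of mesoscopic physics. Grabsch, Majumdar and Texier began the study of sums containing only part of the spectrum, first the largest eigenvalues [1] (see also [3]), then a subset chosen at random [2]. Their example in [2] is a partial sum of the proper time delays $\tau_i=1/\lambda_i$ of a quantum dot. The $\lambda_i$ form a Laguerre ensemble with weight $\lambda^{\beta N/2}e^{-\beta\lambda/2}$ [4].

We work with the rescaled delays $x_i=N\tau_i$, ordered as $x_1<\dots<x_N$. Their density is

$$P_N(x)\propto\prod_{i<j}(x_j-x_i)^\beta\prod_i x_i^{-b}e^{-aN/x_i},\qquad a=\frac\beta2,\quad b=3aN+2-2a. \tag{1.1}$$

Independently, occupation numbers $n_i\in\{0,1\}$ are drawn uniformly subject to $\sum_in_i=p=\lfloor\kappa N\rfloor$. The truncated linear statistic is

$$S=\frac1N\sum_in_ix_i .$$

In [2] the $n_i$ are viewed as fermions on the levels $x_i$. They follow a Fermi–Dirac law when $S$ is somewhat above a critical value $s_0(\kappa)$, and they are taken to be in their ground state when $S<s_0(\kappa)$ ("Phase I"). By matching the two large deviation forms, the authors estimate that the distribution of $S$ crosses over on the scale $N^{-2/3}$.

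The aim of this paper is to find where the fermions actually reach their ground state. We study

$$D=\sum_{i>p}n_i,\qquad g=x_{p+1}-x_p,$$

the number of misplaced fermions and the gap at the Fermi level. To our knowledge $D$ has not been considered before.

The closest earlier work concerns zero temperature, where $D=0$ is imposed. The saddle point analysis of [1] gives an essential singularity of the form $e^{-\gamma/|s-s_0|}$, which is one of the two scales in our result. For antisymmetric Wilson loops, which are a Gaussian $\beta=2$ analogue of the generating function of $S$, Okuyama [5] found evidence for a transition from one cut to two cuts but could not locate it. Rigorous work on conditionally thinned ensembles, such as [6,7], uses determinantal structure and has no constraint on a sum.

Our main tool is the loop equation [8]. The idea of testing it against its own complex conjugate to reach microscopic scales is taken from Bourgade, Mody and Pain [9].

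### 1.1 Main results

The limiting density of the $x_i$ is

$$\rho(x)=\frac{\sqrt{(x-x_-)(x_+-x)}}{2\pi x^2},\qquad x_\pm=3\pm\sqrt8 .$$

Define the Fermi level $x_F=3-\sqrt8\cos\vartheta$, with $0<\vartheta<\pi$, by $\int_{x_-}^{x_F}\rho=\kappa$. Then $s_0=\int_{x_-}^{x_F}x\rho(x)\,dx$. Put

$$\rho_F=\rho(x_F),\qquad \chi=\frac2{\pi^2}\left(\vartheta^2-\vartheta\sin2\vartheta+\sin^2\vartheta\right),\qquad \gamma_\kappa=2\pi^2\rho_F\chi . \tag{1.2}$$

We write $O_P(u)$ for a quantity bounded by $u$ times a tight random variable.

**Theorem 1.** *Fix $\beta\ge1/2$ and $0<\kappa<1$. Let $s=s_N$ be positive and bounded away from zero, with $\delta=s_0-s\ge N^{-1/3}$, and set*

$$\boxed{\ \Lambda=\frac{\gamma_\kappa}{\delta}-\ln(N\delta)\ }$$

*Conditionally on $S=s$, the following hold as $N\to\infty$.*

- ***Thermal regime.*** *If $\Lambda\to+\infty$, then for every $u\ge0$, in probability,*
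$$\frac1\Lambda\sum_{i>p+u\Lambda}n_i\longrightarrow\frac{\ln(1+e^{-\beta\pi^2u})}{\beta\pi^2}.\qquad\text{In particular }\ \frac D\Lambda\longrightarrow\frac{\ln2}{\beta\pi^2}.$$
- ***Critical window.*** *If $\Lambda$ is bounded, then $D$ is tight and the probability that $D=0$ stays away from $0$ and from $1$.*
- ***Frozen regime.*** *If $\Lambda\to-\infty$, then $D=0$ with probability tending to one, and $\ln g=-\gamma_\kappa/\delta+O_P(1)$.*

For fixed $s<s_0$ this justifies the freezing assumed in [2]. The freezing point itself is

$$s=s_0-\frac{\gamma_\kappa}{\ln N-\ln\ln N+O(1)},$$

and the second statement shows that the $O(1)$ is the true width of the transition.

For $\kappa=1/2$, (1.2) gives $\gamma_\kappa\approx0.24$ and $1/(2\chi)\approx27.1$. The latter agrees with the coefficient $\omega_{1/2}$ of the quadratic rate function in [2]. With $N=10^6$, $\Lambda$ vanishes at $\delta\approx0.024$, whereas $N^{-2/3}=10^{-4}$.

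We first prove a version at fixed temperature, which holds for every $\beta$. Let $\mathbb P_t$ be the law of $(x,n)$ tilted by $e^{-tNS}$.

**Theorem 2.** *Fix $\beta>0$ and $0<\kappa<1$. Let $t=aN\epsilon$, with $C^{-1}N^{-1/3}\le\epsilon\le C$ for some constant $C$. Under $\mathbb P_t$, the three statements of Theorem 1 hold with $\gamma_\kappa/\delta$ replaced by $y_*=2\pi^2\rho_F/\epsilon$ and $\Lambda$ replaced by $\Lambda_t=y_*-\ln t$.*

### 1.2 Plan

Section 2 explains the mechanism heuristically. Section 3 derives the loop equation with an error bound. We solve it at the macroscopic scale in Section 4 and at smaller scales in Section 5. Section 6 treats the three regimes and completes the proof of Theorem 2. After the conclusion, Appendix A deduces Theorem 1.

## 2 Motivations: thermal width *versus* gap

This section is heuristic and is not used in the proofs.

Under $\mathbb P_t$ the occupied levels feel an extra force $-t$. The force therefore jumps at the Fermi level, and linear response gives, at distance $\eta$ from that level, the density

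$$\rho_F-\frac{\epsilon}{2\pi^2}\ln\frac1\eta .$$

At zero temperature this expression vanishes at $\eta=e^{-y_*}$, which is the size of the gap.

However, the same parameter $t$ is the inverse temperature of the fermions, so the jump is rounded over a distance $1/t$. If $1/t\gg e^{-y_*}$, the logarithm is cut off before a gap can open. An interval of length $1/t$ then contains about $\Lambda_t/(\beta\pi^2)$ levels, and integrating the Fermi function above the Fermi level supplies the factor $\ln2$. The fermions freeze only when the gap exceeds the thermal width.

## 3 Formalism: a loop equation centred at the Fermi level

Sections 3–6 use the assumptions of Theorem 2, so $1/t=O(\epsilon^2)$. By passing to subsequences, we may assume that $\epsilon$ tends either to zero or to a positive limit. Constants $C$ do not depend on $N$, which is taken large. Bounds involving a complex variable or a scale are uniform in it. We write

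$$c=\tfrac12(x_p+x_{p+1}).$$

### 3.1 Integration by parts

For a vector field $X=\sum_i\xi(x_i)\partial_i$ we have $\mathbb E[\mathcal L F]=-\mathbb E[XF]$, where

$$\mathcal L=\sum_i\xi'(x_i)+a\sum_{i\ne j}\frac{\xi(x_i)-\xi(x_j)}{x_i-x_j}+\sum_i\xi(x_i)\Big(\frac{aN}{x_i^2}-\frac b{x_i}-tn_i\Big). \tag{3.1}$$

No boundary terms occur below. The fields are tangent to the walls $x_i=x_{i+1}$, and the density vanishes to all orders at $0$ and decays with a power of order $N$ at infinity.

Let $\Sigma_k=\sum_ix_i^k$. For $\xi=x^2$ we find $\mathcal L=aN(N-\Sigma_1)-t\sum_i n_ix_i^2$. Taking $F=1$ and $F=\Sigma_1$ gives

$$\mathbb E\Sigma_1\le N,\qquad \mathbb ES^2\le1/\epsilon,\qquad aN\,\mathbb E\Sigma_1^2\le aN^3+\mathbb E\Sigma_2 .$$

For $\xi=x^3$ and $F=1$ we get $(aN+a-1)\mathbb E\Sigma_2\le a\mathbb E\Sigma_1^2+aN^2$. Hence

$$\mathbb E\Sigma_2\le CN,\qquad \mathbb ES^2\le\min(C,1/\epsilon). \tag{3.2}$$

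These two bounds hold for every $t>0$.

Let $Y=N^{-1}\sum_i1/x_i$. For $\xi=x$ we find $\mathcal L=aN^2Y-tNS-q$, with $q=2aN^2+(1-a)N$. Taking $F=1,S,\mathcal L$ gives

$$\mathbb EY\le C,\qquad \mathbb E[YS]\le C,\qquad \mathbb E(aN^2Y-tNS-q)^2\le CN^2. \tag{3.3}$$

Since $p/(NY)\le c\le\Sigma_1/(N-p)$, the variable $\ln c$ is tight. We may therefore restrict $c$ to a compact subset of $(0,\infty)$ and let constants depend on that set.

### 3.2 Thermal excitations

We measure the density at distance $\eta$ from $c$ by

$$v(\eta)=\frac at\sum_i\frac{\eta}{(x_i-c)^2+\eta^2},\qquad v_T=v(1/t)=a\sum_i\frac1{1+t^2(x_i-c)^2}.$$

Note that $\eta|v'(\eta)|\le v(\eta)$, so $\eta v$ increases and $v/\eta$ decreases.

Let $S_<=N^{-1}\sum_{i\le p}x_i$. The excitation energy $U=N(S-S_<)$ is the sum of $|x_i-c|$ over the $D$ occupied levels above $c$ and the $D$ empty levels below it. Given $x$, a pattern $n$ has probability $e^{-tU}/Z(t)$, where

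$$1+e^{-tg}\le Z(t)\le\prod_i\big(1+e^{-t|x_i-c|}\big). \tag{3.4}$$

Thus $\mathbb E[e^{tU/2}\mid x]\le Z(t/2)\le e^{Cv_T}$. The inequalities of Jensen and Markov give

$$tU=O_P(v_T). \tag{3.5}$$

### 3.3 The equation and its error term

Let $m(z)=N^{-1}\sum_i(x_i-z)^{-1}$, and split it as $m_<+m_>$ according to $i\le p$ or $i>p$. Define

$$w=m+\frac{3z-1}{2z^2},\qquad r=\sqrt{z^2-6z+1},\qquad k=\frac1N\sum_i\frac{n_ix_i^2}{x_i-z},$$

where $r\sim z$ at infinity and is cut along $[x_-,x_+]$. The ground state value of $k$ is

$$k_<=S_<+\frac pNz+z^2m_<.$$

Fix $R\ge2$ and let $d=\operatorname{dist}(\zeta,\mathbb R_+)$. We take $z=c\zeta$, with $\zeta$ in the deterministic region

$$\mathcal D_R=\big\{\,1/R\le|\zeta|\le R,\ \ Rd\ge\max(|\zeta-1|,1/t)\,\big\}.$$

Put $\eta=cd$ and $A=(|w|^2+\epsilon^2+d)^{1/2}$. Then

$$\frac1N\sum_i\frac{1+x_i^2}{|x_i-z|^2}\le\frac{CA}\eta,\qquad \eta\le C\min(A,A^2),\qquad \frac1{N\eta}\le C\epsilon\le CA. \tag{3.6}$$

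For the first bound, use $N^{-1}\sum_i\eta|x_i-z|^{-2}=|\operatorname{Im}m|\le|w|+C\eta$ when $\operatorname{Re}z\ge0$. When $\operatorname{Re}z<0$, $\eta$ is bounded below and the bound is immediate.

Take $\xi(x)=x^2/(x-c\zeta)$. Its dependence on $c$ adds two terms to (3.1), for $i=p$ and $i=p+1$. Using $\xi=x+z+z^2/(x-z)$, we obtain

$$\ell:=-\frac{\mathcal L}{aN^2}=\mathcal E-\frac1{aN^2}\sum_i\Big(a-1+\frac\zeta2\mathbf 1_{i\in\{p,p+1\}}\Big)\frac{x_i^2}{(x_i-z)^2},$$

$$\mathcal E=z^2m^2+(3z-1)m+2+\epsilon k=z^2w^2-\frac{r^2}{4z^2}+\epsilon k .$$

By (3.6), $|\ell-\mathcal E|\le CA/(N\eta)$.

Let a dot denote differentiation along $X$ or $\bar X$ at fixed $\zeta$. Term by term, (3.6) gives

$$|\dot c|\le\frac C\eta,\qquad|\dot w|\le\frac{CA}{\eta^2},\qquad|\dot k|\le\frac{C(1+S)A}{\eta^2},\qquad|\dot\ell-\dot{\mathcal E}|\le\frac{CA}{N\eta^3}.$$

Consequently $|\dot\ell|\le C(1+S)A^2/\eta^2$.

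Let $\psi$ be a smooth cutoff with compact support in $(0,\infty)$, and put $B^2=\mathbb E[\psi(c)^2|\ell|^2/A^2]$. Integrating by parts with $F=\psi(c)^2\bar\ell/A^2$, and using $A\ge\epsilon$, we get

$$aN^2B^2\le Cd^{-2}(1+B/\epsilon)\le Cd^{-2}(1+NdB).$$

Hence $B\le C/(Nd)$, and the same bound holds with $\mathcal E$ in place of $\ell$.

To make this uniform, cover $\mathcal D_R$ by discs of radius $d/4$, using a bounded number for each dyadic value of $d$. The doubled discs lie in $\mathcal D_{4R}$. On each of them $A$ varies by a bounded factor, because $\eta|w'|\le CA$. As $\mathcal E$ is holomorphic, the mean value inequality shows that

$$\psi(c)^2\sum_{\text{discs}}\frac{(Nd)^2}{td}\,\sup_{\text{disc}}\frac{|\mathcal E|^2}{A^2}$$

has bounded expectation. Thus $\mathcal E=O_P(\epsilon A/\sqrt{t\eta})$.

Finally, $|k-k_<|\le CU/(N\eta^2)$, and $v_T\le C\sum_i\eta^2|x_i-z|^{-2}\le CN\eta A$. By (3.5), $k-k_<=O_P(A/(t\eta))$. We have proved that, for every fixed $R$,

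$$\boxed{\ w^2=\frac{r^2}{4z^4}-\epsilon\frac{k_<}{z^2}+O_P\Big(\frac{\epsilon A}{\sqrt{t\eta}}\Big)\quad\text{on }c\mathcal D_R\ } \tag{3.7}$$

### 3.4 Slow variation

Differentiate (3.7), using Cauchy's estimate for the error. This gives $\eta|ww'|=O_P(\epsilon A+\eta)$, which is $O_P(A(\epsilon+\sqrt\eta))$. If $|w|\ge A/2$, we divide by $|w|$. Otherwise $A\le C(\epsilon+\sqrt\eta)$, and we use $\eta|w'|\le CA$. In both cases

$$\eta|m'(z)|=O_P(\epsilon+\sqrt\eta). \tag{3.8}$$

Integrating from $\eta\asymp1$ along the line $\operatorname{Re}z=c$ or the circle $|z|=c$, we find on these curves

$$|m|+A=O_P(1+\epsilon|\ln\eta|). \tag{3.9}$$

## 4 Macroscopic scale: relation between $s$ and the temperature

In this section $\epsilon\to0$. The Stieltjes transform of $\rho$ is $m_0=(1-3z+r)/(2z^2)$.

On the negative axis, (3.7) forces $m$ to approach one of $(1-3z\pm r)/(2z^2)$. The second root is at least $2/|z|$, whereas $m\le1/|z|$. So $m\to m_0$ there. Hence the empirical measure converges to $\rho$, and $c\to x_F$, in probability.

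Let $\Gamma$ be the circle $|z|=c$ and $\Gamma_0$ its arc $|\arg z|<\epsilon$. On $\Gamma\setminus\Gamma_0$, equations (3.6) and (3.9) and the Cauchy–Schwarz inequality give $k_<=O_P(\eta^{-1/2})$. Also $r$ is bounded away from zero there. Taking the square root of (3.7) continuously from $z=-c$, we obtain

$$m-m_0=-\epsilon\frac{k_<}r+O_P\Big(\frac{\epsilon^2}\eta\Big)=O_P\Big(\frac{\epsilon}{\sqrt\eta}\Big)\qquad\text{on }\Gamma\setminus\Gamma_0. \tag{4.1}$$

Let $\phi$ be holomorphic inside $\Gamma$ and $\frac12$-Hölder up to the boundary. Then

$$\Delta(\phi):=\frac1N\sum_{i\le p}\phi(x_i)-\int_{x_-}^c\phi\rho=-\frac1{2\pi i}\oint_\Gamma\phi\,(m-m_0)\,dz .$$

Suppose that $|\phi(c)|\le M$ and $|\phi(z)-\phi(c)|\le M(|z-c|/\epsilon)^{1/2}$ on $\Gamma_0$. With $z_0=ce^{i\epsilon}$, we have for $x>0$, $x\neq c$,

$$\Big|\int_{\Gamma_0}\phi(z)\Big(\frac1{x-z}-\frac1{x-z_0}\Big)dz\Big|\le\frac{CM\epsilon^2}{|x-z_0|^2}.$$

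This is immediate for $|x-c|\ge C\epsilon$. For other $x$, the integral $\int_{\Gamma_0}dz/(x-z)$ is bounded by conjugation symmetry, and $|x-z|\ge|z-c|/C$ handles $\phi-\phi(c)$. Averaging over the $x_i$ and using (3.9), we see that $\Gamma_0$ contributes $O_P(M\epsilon)$ to $\Delta(\phi)$.

Together with (4.1), this gives $\Delta(\phi)=O_P(\epsilon)$ whenever $\phi$ has bounded Hölder norm. The choice $\phi=1$ yields $c=x_F+O_P(\epsilon)$.

For $\phi=z-c$ we can take $M=C\epsilon$. Since $(z-c)k_<$ is bounded on all of $\Gamma$, (4.1) gives

$$\Delta(z-c)=-\frac\epsilon N\sum_{i\le p}x_i^2F(x_i)+O_P(\epsilon^2),\qquad F(x)=\frac1{2\pi i}\oint_\Gamma\frac{(z-c)\,dz}{r(z)(z-x)}.$$

The function $(z-c)/r(z)$ is Lipschitz on $\Gamma$, so its Cauchy integral $F$ is $\frac12$-Hölder up to the boundary. Thus $\Delta(z^2F)=O_P(\epsilon)$, and we may replace the sum by $\int_{x_-}^cx^2F\rho$.

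To compute this integral, collapse $\Gamma$ onto the cut. Parametrize $x,x',c$ as $3-\sqrt8\cos(\cdot)$ with angles $\alpha,\alpha',\vartheta_c$. Then

$$\int_{x_-}^cx^2F\rho=\frac4{\pi^2}\,\mathrm{p.v.}\!\iint_{[0,\vartheta_c]^2}\sin^2\alpha\,\Big(1+\frac{x-c}{x'-x}\Big)d\alpha\,d\alpha' .$$

The first term equals $\frac2{\pi^2}(\vartheta_c^2-\vartheta_c\sin\vartheta_c\cos\vartheta_c)$. After symmetrization, the second integrand is a polynomial in the cosines, and it gives $\frac2{\pi^2}(\sin^2\vartheta_c-\vartheta_c\sin\vartheta_c\cos\vartheta_c)$. The total is $\chi+O_P(\epsilon)$.

It remains to combine these estimates. We have

$$S_<=\frac pNc+\int_{x_-}^c(x-c)\rho(x)\,dx+\Delta(z-c),$$

and the first two terms add up to $s_0+O((c-x_F)^2+1/N)$. Moreover $v_T\le t\epsilon\,v(\epsilon)=O_P(t)$, so (3.5) gives $S-S_<=O_P(1/N)$. Therefore

$$\boxed{\ c=x_F+O_P(\epsilon),\qquad S=s_0-\chi\epsilon+O_P(\epsilon^2)\ } \tag{4.2}$$

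## 5 Smaller scales: logarithmic depletion of the density

We now take $z=c+i\eta$ with $1/t\le\eta\le1$, so that $v=\operatorname{Im}m/\epsilon$. We work on an event of probability arbitrarily close to one, on which all the tight variables above are bounded by a constant. The argument is then deterministic.

Put $\theta=1+\eta/\epsilon^2$. If $\epsilon\to0$, the convergence to $\rho$ and (3.8) show that $m-m_0\to0$ uniformly for $\epsilon^2\le\eta\le1$. Hence

$$v\asymp1/\epsilon\qquad\text{for }\epsilon^2\le\eta\le1. \tag{5.1}$$

For smaller $\eta$, or if $\epsilon$ has a positive limit, $\theta$ is bounded. In every case, for fixed $\nu>0$, we have $\theta\le Cv^2$ wherever $v\ge\nu$.

### 5.1 A closed equation

Let $W=\epsilon^{-1}\big(m+\frac{3c-1}{2c^2}\big)+\frac14$, so that $\operatorname{Im}W=v$. In (3.7), write $m_<=\frac12m-\frac12(m_>-m_<)$ and evaluate the rational coefficients at $c$. By (3.9) this costs $O(\eta+\epsilon^2)$. Dividing by $\epsilon^2$ gives

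$$W^2-\frac{m_>-m_<}{2\epsilon}+V=O\Big(\theta+\frac{|W|}{\sqrt{t\eta}}\Big),\qquad V=\frac{6c-1-c^2}{4c^4\epsilon^2}+O(1/\epsilon). \tag{5.2}$$

Here $V$ is real and independent of $\eta$. If $\epsilon\to0$, then (4.2) gives $2\pi\sqrt V=y_*+O(1)$.

Suppose that $v\ge\nu$ and that $v\sqrt{t\eta}$ exceeds a sufficiently large constant. Since $|\operatorname{Im}(m_>-m_<)|\le\epsilon v$, the imaginary part of (5.2) gives $|\operatorname{Re}W|\le C(1+\theta/v)\le C\sqrt\theta$. The real part then reads

$$v^2+\frac H2=V+O\Big(\theta+\frac v{\sqrt{t\eta}}\Big),\qquad H=\frac at\sum_i\frac{|x_i-c|}{(x_i-c)^2+\eta^2}.$$

We next express $H$ through $v$. Partial fractions give

$$H(\eta)=\frac2\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{\eta'v(\eta')}{\eta'^2-\eta^2}\,d\eta' .$$

With $I(\eta)=\int_\eta^\infty v(\eta')\,d\eta'/\eta'$, this becomes

$$H-\frac2\pi I=\frac2\pi\int_0^\infty\frac{v(\eta e^\sigma)-v(\eta e^{-\sigma})}{e^{2\sigma}-1}\,d\sigma=-\frac1\pi\int_{\mathbb R}\ln(1-e^{-2|\sigma|})\,\partial_\sigma v(\eta e^\sigma)\,d\sigma .$$

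For $\eta e^\sigma\ge1/t$, the derivative is $O(1+e^{\sigma/2}\sqrt\eta/\epsilon)$. This follows from (3.8), and is trivial for $\eta e^\sigma\ge1$. For $\eta e^\sigma<1/t$, its modulus is at most $e^{|\sigma|}v(\eta)$. So $H-2I/\pi=O(\theta+v/(t\eta))$.

Set $y=\ln(1/\eta)$ and $J=V-I/\pi$. We have shown that

$$\frac{dJ}{dy}=-\frac v\pi,\qquad v^2=J+O\Big(\theta+\frac v{\sqrt{t\eta}}\Big). \tag{5.3}$$

The first relation always holds. The second holds under the two conditions on $v$ stated above.

### 5.2 Solution

Let $\epsilon\to0$ and take a large constant $K$. Let $y_1$ be the first $y\in[0,\ln t]$ at which $v=K$, with $y_1=\ln t$ if there is none.

On $[0,y_1]$ we have $j:=\sqrt J\asymp v$. For $\eta\ge\epsilon^2$ this follows from (5.1) and $I=O(|\ln\epsilon|/\epsilon)$. For smaller $\eta$ it follows from (5.3), because $K$ is large. Therefore $-dj/dy=v/(2\pi j)\asymp1$. More precisely,

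$$\frac{dj}{dy}=-\frac1{2\pi}+O\Big(\frac1{j^2}+\frac{\eta}{\epsilon^2j^2}+\frac1{\sqrt{t\eta}}\Big).$$

Each error has a bounded integral in $y$. For the first, use $-dj/dy\asymp1$. For the second, split at $\eta=\epsilon^2$ and use (5.1). The third decays geometrically away from $y=\ln t$.

At $y=0$ we have $I\le1/\epsilon$, so $j=\sqrt V+O(1)$ there. Also $v-j=O(1+\eta/\epsilon)$ by (5.3). Hence

$$2\pi v=y_*-y+O(1+\eta/\epsilon)\qquad(0\le y\le y_1). \tag{5.4}$$

In particular $y_1=\min(y_*,\ln t)+O(1)$.

If $y_1<\ln t$, then $J\le C$ from $y_1$ onwards, and (5.3) gives $v\le C$ up to $y=\ln t$.

Suppose further that $\Lambda_t\to-\infty$. As long as $v\ge\nu$ and $t\eta$ is large, $J$ decreases at rate at least $\nu/\pi$, while (5.3) forces $J\ge-C$. So $v$ must reach $\nu$ within a bounded distance of $y_1$.

If $\epsilon$ has a positive limit, then $V$ and $y_*$ are bounded. The preceding two paragraphs then apply with $y_1$ equal to any fixed constant.

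Finally, we bound the gap when $\Lambda_t$ is bounded above. If $\epsilon$ has a positive limit, $g\le2c$ suffices. Otherwise put $\eta_1=e^{-y_1}$, which is $o(\epsilon^2)$. If $g\ge2L\eta_1$, all levels are at distance at least $L\eta_1$ from $c$. By (3.8),

$$v(\eta_1)\le\frac2L\,v(L\eta_1)\le\frac2L\big(v(\eta_1)+C\ln L\big).$$

As $v(\eta_1)\ge K$, this is impossible for a large constant $L$.

We have established the following three statements.

> **(a)** $2\pi v_T=\max(\Lambda_t,0)+O_P(1)$.
>
> **(b)** If $\Lambda_t$ is bounded above, then $g=O_P(e^{-y_*})$.
>
> **(c)** If $\Lambda_t\to-\infty$ and $\nu>0$ is fixed, then with probability tending to one there is a scale $\eta_*\le\nu\epsilon$ with $v(\eta_*)\le\nu$ and $\ln\eta_*=-y_*+O_P(1)$.

## 6 The three regimes

### 6.1 Thermal regime ($\Lambda_t\to+\infty$): Fermi–Dirac occupations

Put $u_i=t(x_i-c)$ and $T=\Lambda_t/(\beta\pi^2)$. For $\omega$ in a compact subset of the upper half-plane, (3.8) and (a) give

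$$a\sum_i\operatorname{Im}\frac1{u_i-\omega}=v_T+O_P(1)=\pi aT+O_P(1).$$

By uniqueness of the Poisson representation, $T^{-1}\sum_i\delta_{u_i}$ converges vaguely to Lebesgue measure, in probability. The case $\omega=i$ controls the tails. So the convergence extends to piecewise continuous test functions with exponential decay.

Given $x$, the $n_i$ are independent Bernoulli variables of means $(1+e^{u_i-\mu})^{-1}$, conditioned on their sum being $p$. Here $\mu$ is arbitrary. Before conditioning, the mean of $(\sum_in_i-p)/T$ increases with $\mu$ and tends to

$$\ln(1+e^\mu)-\ln(1+e^{-\mu})=\mu .$$

Choose $\mu$ so that the sum has mean exactly $p$. Then $\mu\to0$, and the variance of the sum is $O(T)$.

Darroch's theorem [10] states that if a sum of independent Bernoulli variables has integer mean, then that integer is its mode. With Chebyshev's inequality, it shows that the conditioning event has probability at least $1/(C\sqrt T)$.

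The level with index $\lfloor p+u\Lambda_t\rfloor$ has $u_i\to\beta\pi^2u$. So before conditioning, $\sum_{i>p+u\Lambda_t}n_i$ has mean

$$T\Big(\int_{\beta\pi^2u}^\infty\frac{d\sigma}{1+e^\sigma}+o(1)\Big)=T\big(\ln(1+e^{-\beta\pi^2u})+o(1)\big).$$

By Chernoff's bound, deviations of order $T$ have probability exponentially small in $T$. They remain negligible after conditioning. This proves the first statement of Theorem 2.

### 6.2 Critical window ($\Lambda_t$ bounded): finitely many excitations

By (a) and (b), both $v_T$ and $tg$ are tight. Equation (3.4) gives

$$e^{-Cv_T}\le\mathbb P_t(D=0\mid x)=\frac1{Z(t)}\le\frac1{1+e^{-tg}}.$$

Also $\mathbb E[4^D\mid x]\le\prod_i(1+2e^{-t|x_i-c|})\le e^{Cv_T}$, so $D$ is tight. This proves the second statement.

### 6.3 Frozen regime ($\Lambda_t\to-\infty$): expulsion of the last levels

Statement (c) gives a region of low density. To show that it contains a true gap, we move one level.

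Fix a compact set $\mathcal K\subset(0,\infty)$ and take $\nu$ small. For deterministic $\eta\le2\nu\epsilon$, with $u=t\eta$ larger than a constant, we claim that

$$\mathbb P_t\big(c\in\mathcal K,\ v(\eta)\le2\nu,\ g\le\eta\big)\le Cu\,e^{-u/8}. \tag{6.1}$$

The condition $v(\eta)\le2\nu$ means that $\sum_i(1+(x_i-c)^2/\eta^2)^{-1}\le2\nu u/a$. Call a level *near* if $|x_i-c|\le10\eta$, and *far* otherwise. Then there are at most $C\nu u$ near levels, and

$$\sum_{\rm far}\frac1{(x_i-c)^2}\le\frac{C\nu u}{\eta^2},\qquad\sum_{|x_i-c|\ge\eta/2}e^{-t|x_i-c|}\le Cu\,e^{-u/2}. \tag{6.2}$$

*Both kinds of level are present.* On the event in (6.1), the interval $[c-\eta,c+\eta]$ contains $x_p$ and $x_{p+1}$. If all its levels are empty, then $x_p$ is empty and some $x_j>c+\eta$ is occupied. Exchanging these two occupations shows that, given $x$, this has probability at most $\sum_{x_j>c+\eta}e^{-t(x_j-c)}$. The case where all its levels are occupied is symmetric. By (6.2), with conditional probability at least $1/2$ the interval contains both an empty and an occupied level. Let $\mathcal A$ be the corresponding part of the event in (6.1).

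*One of them feels a strong force.* Let

$$\varphi(x)=\beta\sum_{\rm far}\ln|x-x_j|-\frac{aN}x-b\ln x .$$

On $[c-3\eta,c+3\eta]$, (6.2) gives $|\varphi'-\varphi'(c)|\le C\nu t+CN\eta\le C\nu t$. Apart from the near interactions, an empty level feels the force $\varphi'$ and an occupied one feels $\varphi'-t$. At $c$, one of these has modulus at least $t/2$.

Choose a level of that kind in $[c-\eta,c+\eta]$. Move it by $h\in[\eta,2\eta]$ in the direction of the force, keeping its occupation. The force increases the logarithm of the weight by at least $u/4$. On average over $h$, each near interaction decreases it by at most a constant, so together they cost at most $C\nu u\le u/8$. By Jensen's inequality, the weight averaged over $h$ is at least $e^{u/8}$ times the original weight.

*Counting.* Pass to labelled, unordered levels. After the move, the chosen level has rank within $Cu$ of $p$. Integrate the last inequality over $\mathcal A$, summing over the label $i$ and the two directions. Translations have Jacobian one, so

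$$\mathbb P_t(\mathcal A)\le2e^{-u/8}\sum_i\mathbb P_t\big(|\operatorname{rank}(i)-p|\le Cu\big)\le Cu\,e^{-u/8}.$$

This proves (6.1).

Now sum (6.1) over $\eta=2^l/t\le2\nu\epsilon$ with $2^l\ge e^{|\Lambda_t|/2}$. The sum tends to zero. By (c), with probability tending to one, one of these scales lies in $[\eta_*,2\eta_*)$, and it satisfies $v(\eta)\le2\nu$. Hence, on $\{c\in\mathcal K\}$ and outside an event of vanishing probability, $g>\eta\ge\eta_*$.

In that case (3.4) and (6.2) give $Z(t)\to1$, so $D=0$ with conditional probability tending to one. Since $\mathcal K$ is arbitrary, (b) and (c) also give $\ln g=-y_*+O_P(1)$. This completes the proof of Theorem 2. ∎

## 7 Conclusion

### 7.1 A second scale in the freezing transition

Close to $s_0$, Phase I of [2] contains a wide layer in which the fermions are still thermal. For $\beta\ge1/2$ and $\delta\ge N^{-1/3}$, their temperature in this layer, measured in local level spacings, is asymptotically $\Lambda/(\beta\pi^2)$.

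As $s$ decreases, the fermions push levels away from the Fermi point, which increases the spacing there. The last excitation disappears when the gap reaches the thermal width. This happens in a window of width $1/\ln^2N$, at distance about $\gamma_\kappa/\ln N$ from $s_0$. The large deviation functions of [2], which concern fixed $s$, are not affected.

### 7.2 Open questions

We have not shown that $D$ has a limiting law in the critical window. We expect one to exist and, up to a shift of $\Lambda$, to depend only on $\beta$. We also expect the constant $\ln2/(\beta\pi^2)$ to hold for other regular one-cut ensembles and other smooth monotone statistics.

Theorem 1 does not cover $N^{-2/3}\ll\delta<N^{-1/3}$, or $\beta<1/2$. The latter restriction enters only through the convexity argument of Appendix A.

## Appendix A: Conditioning on the value of the sum

We deduce Theorem 1 from Theorem 2. Conditioning on $S=s$ gives the same law under every $\mathbb P_t$. By passing to subsequences, we may assume that $\delta$ converges.

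### A.1 Choice of the temperature

The function $t\mapsto\mathbb P_t(S\le s)$ is continuous and increasing. We choose $t$ so that $s$ is the median of $S$.

If $\delta\to0$, then (4.2) shows that this is possible with $\epsilon\in[\delta/2\chi,2\delta/\chi]$, and that $\delta=\chi\epsilon+O(\epsilon^2)$. If $\delta$ has a positive limit, (4.2) and (3.2) show that it is possible with $\epsilon\asymp1$. In both cases

$$y_*=\gamma_\kappa/\delta+O(1),\qquad\Lambda_t=\Lambda+O(1). \tag{A.1}$$

### A.2 Log-concavity for $\beta\ge1/2$

Consider the marginal density of the ordered $\lambda_i=N/x_i$ under $\mathbb P_t$. Move along a straight line with velocity $h$, and put

$$\alpha_i=\frac{h_i}{\lambda_i},\qquad \alpha_{ij}=\frac{h_i-h_j}{\lambda_i-\lambda_j}.$$

Since $\ddot x_i\ge0$, the second derivative of minus the logarithm of the density is at least

$$\beta\sum_{i<j}\alpha_{ij}^2+aN\sum_i\alpha_i^2-t^2\operatorname{Var}\Big(\sum_in_i\dot x_i\,\Big|\,x\Big). \tag{A.2}$$

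Let $P_{00},P_{01},P_{10},P_{11}$ be the conditional probabilities of the values of $(n_i,n_j)$, and put

$$K_{ij}=-\operatorname{Cov}(n_i,n_j\mid x)=P_{10}P_{01}-P_{00}P_{11}.$$

Newton's inequality $e_{p-1}^2\ge e_pe_{p-2}$ for elementary symmetric polynomials gives $K_{ij}\ge0$. With $u_{ij}=t(x_i-x_j)$ we have $P_{01}/P_{10}=e^{u_{ij}}$. Since $\sum_in_i$ is fixed,

$$K_{ij}\le\frac1{4\cosh^2(u_{ij}/2)},\qquad\sum_{j\ne i}K_{ij}=\operatorname{Var}(n_i\mid x)\le\frac14 .$$

The maximum of $(\sigma/\cosh\sigma)^2$ is $0.439\ldots$, so $u_{ij}^2K_{ij}<4/9$. Splitting at $|u_{ij}|=2\ln N$ also gives $\sum_ju_{ij}^2K_{ij}\le C\ln^2N$.

Now $(\dot x_i-\dot x_j)/(x_i-x_j)=\alpha_{ij}-\alpha_i-\alpha_j$. Using $(X-X')^2\le\frac98X^2+9X'^2$, the variance term in (A.2) is

$$\sum_{i<j}u_{ij}^2K_{ij}(\alpha_{ij}-\alpha_i-\alpha_j)^2\le\frac12\sum_{i<j}\alpha_{ij}^2+C\ln^2N\sum_i\alpha_i^2 .$$

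For $\beta\ge1/2$, (A.2) is therefore at least $\frac12aN\sum_i\alpha_i^2$.

The Brascamp–Lieb inequality [11] states that for a density $e^{-\Phi}$ on an open convex set, with positive definite Hessian, $\operatorname{Var}F\le\mathbb E\langle\nabla F,(\operatorname{Hess}\Phi)^{-1}\nabla F\rangle$. With (3.2) it yields

$$\operatorname{Var}(NS_<)\le\frac{2}{aN}\,\mathbb E\Sigma_2\le C.$$

By (3.5) and (a), $U=O_P(1/(\epsilon t))$, which tends to zero. As $s$ is the median of $S$,

$$S=s+O_P(1/N). \tag{A.3}$$

### A.3 Comparison of the two laws

Call $(x/S,n)$ the *shape* of a configuration. The occupations, the ratio $g/S$ and the product $YS$ depend only on the shape. By Cauchy–Schwarz, $YS\ge(p/N)^2$.

Given the shape, $\sigma=\ln S$ has density proportional to $e^{-\Phi(\sigma)}$, where

$$\Phi(\sigma)=aN^2(YS)e^{-\sigma}+tNe^\sigma+q\sigma .$$

Let $f$ be the value of this density at $\ln s$. The function $\Phi$ is convex, and on $|\sigma-\ln s|\le1$ it satisfies

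$$N^2/C\le\Phi''\le CN^2\,YS .$$

The upper bound gives $f\le CN\sqrt{YS}$. By (3.3), $f/N$ is bounded in $L^2(\mathbb P_t)$.

Next, (3.3) gives $\Phi'(\ln S)=O_P(N)$, and then (A.3) gives $\Phi'(\ln s)=O_P(N)$. With the lower bound on $\Phi''$ and convexity, this shows that $N/f$ is tight.

The law of the shape given $S=s$ has density $f/\mathbb Ef$ with respect to its law under $\mathbb P_t$. We have shown that this density is bounded in $L^2$ and has a tight reciprocal. Convergence in probability, tightness, and positive lower bounds on probabilities therefore all pass from $\mathbb P_t$ to the conditional law. With (A.1), Theorem 2 now gives Theorem 1. ∎
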